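\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tensor}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\tD}{\tensor{D}}
\newcommand{\tE}{\tensor{E}}
\newcommand{\tG}{\tensor{G}}
\newcommand{\tH}{\tensor{H}}
\newcommand{\tI}{\tensor{I}}
\newcommand{\tM}{\tensor{M}}
\newcommand{\tP}{\tensor{P}}
\newcommand{\tY}{\tensor{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\brank}{\operatorname{\underline{rank}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Rank Splitting at the Boundary: Every Concise Order-3 Tensor Is a Block of a Tensor of Minimal Border Rank}
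\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CANDECOMP/PARAFAC decomposition (CPD) with nonsingular factor matrices can be split into blocks only along its rank-1 terms. We show that, for real or complex tensors of order 3, a limit of such decompositions can have any block with full-rank unfoldings, and that the other block can be chosen in advance. There is one fixed tensor $\tP$, of size $p\times p\times p$, such that the direct sum of any tensor $\tG$ with $s\ge K^3$ copies of $\tP$ has border rank exactly $K+sp$, where $K$ is the largest multilinear rank of $\tG$. The order $K^3$ is optimal. If the other block may depend on $\tG$, then every concise $\tG$ of border rank $r$ is a direct summand of a concise tensor of size and border rank $cr$, for an absolute constant $c$. Both constructions also exist for symmetric tensors and symmetric border rank. The constants $p$ and $c$ are very large. Rank splitting remains valid in the limit when the limit tensor has a nonsingular slice.
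\end{abstract}

\section{Introduction}

Deflation allows a matrix to be decomposed piece by piece: after $K$ singular components have been removed from a matrix of rank $R$, the remainder has rank $R-K$. For CPD, subtracting a best rank-1 term need not lower the rank \cite{SC}. Phan, Tichavsk\'y and Cichocki \cite{PTC} found a substitute. They fit the tensor by two Tucker blocks, of sizes $K$ and $R-K$. If the fit is exact, and the tensor has rank $R$ with two factor matrices of full column rank, then the blocks have ranks $K$ and $R-K$.

A numerical fit is not exact, and the set of tensors of rank at most $R$ is not closed \cite{dSL}. One therefore wants to know which blocks can appear when the residual is only arbitrarily small. For $R\times R\times R$ tensors, this asks for the direct summands of the tensors of \emph{minimal border rank}, that is, the limits of rank-$R$ tensors whose three unfoldings still have rank $R$. These tensors are a basic object of algebraic complexity, and they have been classified for $R\le5$ \cite{JLP,JJ}.

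The closest earlier results concern additivity. Sch\"onhage \cite{Sch} showed that border rank is not additive under direct sums, and \cite{CGMZ} extended this to higher orders. In Sch\"onhage's examples, the sum has full unfolding rank in one mode only, and each summand has border rank equal to its largest multilinear rank. Additivity holds for sums of size at most $4\times4\times4$ \cite{BPR}, and under certain conditions for a Hankel summand \cite{Li}. The speed-up theorems of \cite{CW,AL} obtain additional summands from a given decomposition. These results do not determine the summands of tensors of minimal border rank.

This paper determines them for order 3: every tensor with full-rank unfoldings occurs. Moreover, the complementary block can always be taken to be a direct sum of copies of \emph{one fixed tensor}. In the presence of enough of these copies, an arbitrary $K\times K\times K$ tensor costs at most $K$ rank-1 terms, although by itself it generically needs more than $K^2/3$. We find the number of copies, and the smallest size of a general complement, up to constant factors.

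The plan is as follows. Section~\ref{sec:prelim} fixes the notation and states the results. The fixed complement is constructed in Section~\ref{sec:constr}. Consequences are illustrated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} closes with open questions. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The field $\F$ is $\mathbb R$ or $\mathbb C$, and all tensors have order 3. We write $\tY\times_n\bM$ for the result of applying the matrix $\bM$ to the mode-$n$ fibres of $\tY$. The block-diagonal tensor with blocks $\tG$ and $\tH$ is the direct sum $\tG\oplus\tH$, and $s\tP$ means the direct sum of $s$ copies of $\tP$. The diagonal unit tensor of size $R\times R\times R$ is $\tI_R$.

The \emph{border rank} $\brank\tY$ is the least $R$ for which $\tY$ is a limit of tensors of rank at most $R$ over $\F$. It is at least the rank of each unfolding. A tensor is \emph{concise} if its three unfoldings have full row rank. We call it \emph{minimal of size $R$} if it is concise, has size $R\times R\times R$ and has border rank $R$. Rank-$R$ tensors close to a minimal tensor of size $R$ are concise, so all their factor matrices are nonsingular.

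We treat two settings together, and identify tensors with polynomials in both.
\begin{itemize}
\item In the \emph{general setting}, a tensor is a trilinear polynomial in three sets of variables, one set per mode. Linear substitutions act within each mode.
\item In the \emph{symmetric setting}, a tensor is a cubic form in a single set of variables, and all linear substitutions are allowed. Rank-1 terms are cubes, so border rank means symmetric (Waring) border rank.
\end{itemize}
In both settings, a tensor is concise exactly when its first partial derivatives are linearly independent. We write $f\unrhd g$ if $g$ is a limit of polynomials obtained from $f$ by linear substitutions. This relation is transitive and compatible with direct sums, and $\brank g\le R$ means $\tI_R\unrhd g$. Two facts follow from the definitions:
\begin{enumerate}
\item[(F1)] A direct sum of minimal tensors is minimal.
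\item[(F2)] If $f$ is minimal, $f\unrhd g$, and $g$ is concise with as many variables in each mode as $f$, then $g$ is minimal.
\end{enumerate}

The splitting model of \cite{PTC} is
\begin{equation}\label{eq:model}
\tY=\tG\times_1\bU^{(1)}\times_2\bU^{(2)}\times_3\bU^{(3)}+\tH\times_1\bV^{(1)}\times_2\bV^{(2)}\times_3\bV^{(3)}+\tE ,
\end{equation}
where $\bU^{(n)}$ has $K$ columns and $\bV^{(n)}$ has $R-K$. For a concise $R\times R\times R$ tensor and $\tE=0$, this says that $\tY=\tG\oplus\tH$ after a change of bases. If $\tG\oplus\tH$ is minimal of size $R$, then there are tensors $\tY$ of rank $R$ that satisfy \eqref{eq:model} with these cores and with $\tE$ arbitrarily small.

\begin{theorem}[Universal complement]\label{th:universal}
In each of the two settings, there is a real tensor $\tP$, minimal of some size $p$, with the following property over $\mathbb R$ and over $\mathbb C$. If $\tG$ is any tensor and $K$ is its largest multilinear rank, then
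\begin{equation}\label{eq:main}
\brank(\tG\oplus s\tP)=K+sp\qquad\text{for all } s\ge K^3 .
\end{equation}
If $\tG$ is concise of size $K\times K\times K$ and has $\nu$ nonzero entries, then $\tG\oplus s\tP$ is minimal for all $s\ge\nu$.
\end{theorem}
\begin{proof} See Section~\ref{sec:constr}. \end{proof}

A much smaller complement suffices when it may depend on $\tG$.

\begin{theorem}[Smallest complement]\label{th:smallest}
In each of the two settings, there is an integer $c$ such that every concise tensor $\tG$ of border rank $r$ is a direct summand of a minimal tensor of size $cr$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:smallest}. \end{proof}

A summand of a minimal tensor of size $R$ has border rank at most $R$. Theorem~\ref{th:smallest} is therefore optimal for every $\tG$, up to the constant $c$. Theorem~\ref{th:universal} is optimal in the worst case, in the following sense.

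\begin{proposition}[Number of copies]\label{pr:copies}
In the general setting, let $\tP$ be any concise $p\times p\times p$ tensor. If $\tG\oplus s\tP$ is minimal for every concise $K\times K\times K$ tensor $\tG$, then $s\ge (K^3-3K^2)/(3p^2)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:copies}. \end{proof}

The \emph{centroid} of $\tY$, called the 111-algebra in \cite{JLP}, is the space of triples $(\bM_1,\bM_2,\bM_3)$ with $\tY\times_1\bM_1=\tY\times_2\bM_2=\tY\times_3\bM_3$. The next statement is a consequence of the methods of \cite{JLP}. We include it to show where rank splitting is safe.

\begin{proposition}[Valid splitting]\label{pr:valid}
In the general setting, let $\tY=\tG\oplus\tH$ be minimal of size $R$. If its centroid has dimension $R$, then $\tG$ and $\tH$ are minimal. This is the case whenever some linear combination of the slices of $\tY$ along one mode is nonsingular.
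\end{proposition}
\begin{proof} See Appendix~\ref{app:valid}. \end{proof}

\section{Construction of the Universal Complement}\label{sec:constr}

Every tensor is obtained from a sum of monomials in distinct variables by identifying variables. An identification loses a variable, so (F2) cannot be applied to it directly. We first introduce a small attachment, called a port, which moves the lost variable into a separate block. We then construct one minimal tensor that contains a monomial with ports. Copies of this tensor are finally joined together.

Both of the first two steps rescale variables by powers of a small parameter, as in \cite{Sch,Str}. As in \cite{CW,AL}, the negative powers cancel because of linear dependencies among rank-1 terms. The additional requirement here is that every variable of every mode must survive in the limit.

\subsection{Ports}

A \emph{port} on a variable $x$ is the polynomial
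\begin{equation}\label{eq:port}
Q(x)=x\,(uv+u'v')+w\,(uv'+u'v),
\end{equation}
where the five variables $w,u,u',v,v'$ occur nowhere else. In the general setting, if $x$ has mode $i$, then $w$ has mode $i$, the variables $u,u'$ have mode $i+1$, and $v,v'$ have mode $i+2$, modulo 3.

\begin{lemma}[Restriction without loss of variables]\label{lem:port}
Let $x_1,\ldots,x_n$ be distinct variables of a tensor $f$, all of the same mode, and let $L\subseteq\F^n$ be a subspace. Let $f|_L$ be the restriction of $f$ to $(x_1,\ldots,x_n)\in L$, written in a basis of $L$. Then
\[
f+Q(x_1)+\cdots+Q(x_n)\ \unrhd\ f|_L\oplus\tM_L ,
\]
where $\tM_L$ is concise and depends only on $L$ and the mode. The two sides have equally many variables in each mode.
\end{lemma}

\begin{proof}
Let $*$ be the entrywise product on $\F^n$, and put $\langle a,b,d\rangle=\sum_t a_tb_td_t$. Collect the variables into vectors $x,w,u,u',v,v'\in\F^n$. The sum of the ports is
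\[
\langle x,u,v\rangle+\langle x,u',v'\rangle+\langle w,u,v'\rangle+\langle w,u',v\rangle .
\]
Let $L^\perp$ be the annihilator of $L$ for the bilinear form $\sum_t a_tb_t$, and put
\[
D=\{a\in\F^n:\ a*L\subseteq L\}=\{a\in\F^n:\ \langle L,a,L^\perp\rangle=0\}.
\]
The space $D$ contains the all-ones vector $\mathbf 1$. Fix complements of $L$, $D$ and $L^\perp$, and substitute
\[
x=x_0+\varepsilon^2\bar x,\qquad w=\varepsilon^{-1}w_0+\varepsilon^2\bar w,\qquad
u=\varepsilon^{-1}u_0+\varepsilon^2\bar u,\qquad v=\varepsilon^{-1}v_0+\varepsilon^2\bar v ,
\]
with the same rules for $u'$ and $v'$. Here $x_0,w_0\in L$, $u_0\in D$ and $v_0\in L^\perp$, and each barred vector lies in the corresponding complement.

Terms of the ports without a barred vector vanish, since $\langle L,D,L^\perp\rangle=0$. All other terms have a nonnegative power of $\varepsilon$, and the power is positive if $x_0$ occurs. As $\varepsilon\to0$, the polynomial $f$ tends to $f|_L$, and the ports tend to
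\begin{align}
\tM_L={}&\langle\bar x,u_0,v_0\rangle+\langle\bar x,u'_0,v'_0\rangle+\langle\bar w,u_0,v'_0\rangle+\langle\bar w,u'_0,v_0\rangle\notag\\
&+\langle w_0,\bar u,v'_0\rangle+\langle w_0,\bar u',v_0\rangle+\langle w_0,u_0,\bar v'\rangle+\langle w_0,u'_0,\bar v\rangle .\label{eq:ML}
\end{align}
The two limits have no variable in common, and the number of variables is unchanged.

It remains to prove conciseness. No two of the eleven vectors in \eqref{eq:ML} occur together in more than one term. Derivatives with respect to different vectors therefore share no monomial, and each vector can be treated separately. Suppose that the derivative with respect to one of them vanishes in a direction $a$.
\begin{itemize}
\item For $\bar x$ or $\bar w$, we get $\langle a,\mathbf 1,L^\perp\rangle=0$, so $a\in L$. For $\bar u$ or $\bar u'$, we get $a\in D$. For $\bar v$ or $\bar v'$, we get $a\in L^\perp$. In each case $a$ also lies in the chosen complement, so $a=0$.
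\item For $w_0$, the vector $a\in L$ annihilates both $L^\perp$ and its complement. For $v_0$ or $v'_0$, the vector $a\in L^\perp$ annihilates both $L$ and its complement. Hence $a=0$.
\item For $u_0$ or $u'_0$, the same reasoning gives $a*L^\perp=0$ and $a*L=0$. If all vectors of $L$ vanish at a coordinate, then the corresponding unit vector is in $L^\perp$. Hence $a=0$.\qedhere
\end{itemize}
\end{proof}

Two special cases will be used. For $n=2$ and $L=\operatorname{span}\{(1,1)\}$, the lemma \emph{merges} two variables, using one port on each. For $n=1$ and $L=\F$, it \emph{detaches} a port. We denote the resulting real tensors $\tM_L$ by $\tM_i$ and $\tD_i$, respectively, where $i$ is the mode. In the symmetric setting we write $\tM$ and $\tD$.

\subsection{A minimal tensor that supplies ports}

Let $\tG_*$ be the monomial $xyz$ together with two ports on each of $x$, $y$ and $z$.

\begin{lemma}[Seed]\label{lem:seed}
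In each setting, there is a real concise tensor $\tH_*$ such that $\tG_*\oplus\tH_*$ is minimal over $\mathbb R$.
\end{lemma}

The proof uses the following statement about elementary abelian 2-groups. Throughout, $\{i,j,k\}=\{1,2,3\}$, and $A+B$ denotes a sumset.

\begin{lemma}[Covering sets]\label{lem:sets}
Let $\Gamma_0$ be a finite vector space over $\F_2$. Let $S_1,S_2,S_3\subseteq\Gamma_0\setminus\{0\}$ satisfy $|S_1|+|S_2|+|S_3|+3<|\Gamma_0|$. There are a finite $\F_2$-space $\Gamma\supseteq\Gamma_0$ and nonempty sets $C_i\subseteq\Gamma\setminus S_i$ such that
\begin{enumerate}
\item[(a)] every zero-sum triple in $\prod_i(S_i\cup C_i)$ lies in $S_1\times S_2\times S_3$;
\item[(b)] $C_j+C_k=\Gamma\setminus(S_i\cup C_i)$ for each $i$.
\end{enumerate}
If $S_1=S_2=S_3$, one can take $C_1=C_2=C_3$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:sets}. \end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
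Let $\Gamma_0=\F_2^{14}$, with a basis consisting of $a$, $b$ and two vectors $\sigma,\tau$ for each of the six ports. Give $x,y,z$ the labels $a,b,a+b$. For a port on a variable with label $\xi$, assign the labels
\[
w\mapsto\xi+\sigma,\qquad u\mapsto\tau,\qquad u'\mapsto\tau+\sigma,\qquad v\mapsto\tau+\xi,\qquad v'\mapsto\tau+\xi+\sigma .
\]
All labels are distinct and nonzero. We claim that the zero-sum triples of labels are exactly the monomials of $\tG_*$. A zero-sum triple that involves some $\tau$ contains two of the last four labels of that port. Their sum is $0$, $\sigma$, $\xi$ or $\xi+\sigma$. Only the last two of these are labels, and they give the four monomials in \eqref{eq:port}. A zero-sum triple without any $\tau$ cannot involve a $\sigma$, because it would contain the same label twice and the label $0$. It is therefore $\{a,b,a+b\}$.

In the general setting, let $S_i$ be the labels of the mode-$i$ variables. In the symmetric setting, let each $S_i$ be the set of all labels. Take $\Gamma$ and $C_i$ from Lemma~\ref{lem:sets}, and consider
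\[
\sum_{\alpha+\beta+\gamma=0}x_\alpha y_\beta z_\gamma
=\frac1{|\Gamma|}\sum_{\chi}\Big(\sum_\alpha\chi(\alpha)x_\alpha\Big)\Big(\sum_\beta\chi(\beta)y_\beta\Big)\Big(\sum_\gamma\chi(\gamma)z_\gamma\Big),
\]
where $\chi$ runs over the characters of $\Gamma$. In the symmetric setting, put $y_\alpha=z_\alpha=x_\alpha$. The characters take the values $\pm1$, so this tensor has real rank at most $|\Gamma|$.

In mode $i$, multiply the variables indexed by $C_i$ by $\varepsilon^{-1}$, and leave those indexed by $S_i$ unchanged. Multiply the others, which we call \emph{outer}, by $\varepsilon^2$. By (a), the terms without an outer variable form $\tG_*$, or $6\tG_*$ in the scalar sense in the symmetric setting; the factor 6 is removed by rescaling. Every other term has a nonnegative power of $\varepsilon$. That power is zero exactly when the term has one outer variable and two variables from the sets $C_i$. Let $\tH_*$ be the sum of these terms. The limit is $\tG_*\oplus\tH_*$.

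Every outer variable occurs in $\tH_*$ by (b). So does every variable indexed by $\alpha\in C_i$, because $\alpha+\beta$ is an outer index of mode $k$ for any $\beta\in C_j$. Every variable indexed by $S_i$ occurs in $\tG_*$. Finally, two indices of a zero-sum triple determine the third, so different partial derivatives share no monomial. The limit is thus concise of size $|\Gamma|$, and hence minimal.
\end{proof}

The tensor $\tH_*$ is linear in its outer variables. It has the same shape as the wild cubic of minimal border rank in \cite{BB}.

\subsection{Joining the copies}

Let $\tG$ be concise of size $K\times K\times K$. Write it as a sum of $m\ge K$ monomials with nonzero coefficients $g_1,\ldots,g_m$. Repeated monomials are allowed. Algorithm~1 builds a minimal tensor that has $\tG$ as a block.

\medskip
\noindent\textbf{Algorithm 1: Embedding of a block}
\begin{enumerate}
\item Take $m$ copies of $\tG_*\oplus\tH_*$. Rescale the $t$-th copy so that its main monomial becomes $g_tx_ty_tz_t$ and its ports keep the form \eqref{eq:port}. To do so, multiply $x_t$ by $g_t$, and in each port on $x_t$ multiply $w$ by $g_t$ and divide $u,u'$ by $g_t$.
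\item For each variable of $\tG$, list the variables among the $x_t,y_t,z_t$ that stand for its occurrences. Merge consecutive members of the list, using the second port of the earlier member and the first port of the later one.
\item Detach the two ports that remain at the ends of each list.
\end{enumerate}
\medskip

\begin{proof}[Proof of Theorem~\ref{th:universal}]
The tensor in step 1 is minimal by (F1). Steps 2 and 3 are applications of Lemma~\ref{lem:port}, so they preserve the number of variables in each mode. They turn the main monomials into $\tG$ and produce only concise summands. The output is therefore minimal by (F2).

In the general setting, each mode has $m-K$ merges and $2K$ detachments. Put
\[
\tP_0=\tH_*\oplus\tM_1\oplus\tM_2\oplus\tM_3,\qquad \tP_1=\tH_*\oplus2\tD_1\oplus2\tD_2\oplus2\tD_3 .
\]
In the symmetric setting, there are $3m-K$ merges and $2K$ detachments in total. Put
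\[
\tP_0=\tH_*\oplus3\tM,\qquad \tP_1=\tH_*\oplus2\tM\oplus2\tD .
\]
Counting the summands shows, in both settings, that
\begin{equation}\label{eq:count}
\tG\oplus(m-K)\tP_0\oplus K\tP_1\quad\text{is minimal.}
\end{equation}
The tensors $\tP_0$ and $\tP_1$ are real and do not depend on $\tG$. Define
\[
\tP=\tI_1\oplus\tP_0\oplus\tP_1 .
\]
Apply \eqref{eq:count} to $\tG=\tI_1$, written first as one monomial and then as a sum of two equal halves. This shows that $\tI_1\oplus\tP_1$ and $\tP$ are minimal. Let $p$ be the size of $\tP$.

Now let $\tG$ have $\nu$ nonzero entries, and let $s\ge\nu$. Conciseness gives $\nu\ge K$. By splitting one monomial into equal parts, we can write $\tG$ with exactly $m=s+K$ monomials. Then
\[
\tG\oplus s\tP=\big[\tG\oplus s\tP_0\oplus K\tP_1\big]\oplus(s-K)\big[\tI_1\oplus\tP_1\big]\oplus\tI_K
\]
is minimal by \eqref{eq:count} and (F1).

Finally, let $\tG$ be arbitrary with largest multilinear rank $K$. After a change of bases, and adding or removing zero slices, it has size $K\times K\times K$. It is then a limit of concise tensors of that size, each with at most $K^3$ nonzero entries. Hence $\brank(\tG\oplus s\tP)\le K+sp$ for $s\ge K^3$. One unfolding has rank $K+sp$, which gives equality in \eqref{eq:main}.
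\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[A real block of size $2\times2\times2$]
The algorithm of \cite{PTC} extracts a $2\times2\times2$ block and decomposes it into two rank-1 terms. Let $\tG$ have the slices
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
The determinant of this pencil is a definite quadratic form, and it remains definite under small perturbations. For a real tensor of rank at most 2, the determinant is a product of real linear forms. Thus $\tG$ has positive distance from all such tensors.

By Theorem~\ref{th:universal}, $\tG\oplus4\tP$ is a limit of real tensors $\tY_t$ of rank $R=2+4p$ with three nonsingular factor matrices. They satisfy \eqref{eq:model} with the fixed cores $\tG$ and $4\tP$, fixed orthonormal matrices $[\bU^{(n)},\bV^{(n)}]$, and $\tE\to0$. The singular values of their unfoldings have positive limits. A small residual and well-conditioned unfoldings therefore do not imply that the extracted block is close to rank 2. The condition number of some factor matrix of $\tY_t$ necessarily diverges.
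\end{example}

\begin{example}[Generic blocks]
The $K\times K\times K$ tensors of border rank at most $r$ form a set of dimension at most $r(3K-2)$. Almost every $\tG$ thus has border rank at least $K^3/(3K-2)$. Yet adding it to $K^3\tP$ raises the border rank by only $K$. By Theorem~\ref{th:smallest}, there are also minimal tensors of arbitrarily large size $R$ with a block of size $O(\sqrt R)$ and border rank $R/c$.

Similarly, almost every cubic form in $K\ge3$ variables has symmetric border rank at least $\binom{K+2}{3}/K>K$. Symmetric border rank is therefore not additive for cubic forms in disjoint variables, even when the sum and one summand are minimal.
\end{example}

\begin{example}[Classification of minimal tensors]
Work in the general setting. The direct summands of a concise tensor correspond to the idempotents of its centroid, which is a commutative algebra \cite{JLP}. The decomposition into indecomposable summands is consequently unique. For concise $K\times K\times K$ tensors $\tG$ and $\tG'$, the minimal tensors $\tG\oplus K^3\tP$ and $\tG'\oplus K^3\tP$ are thus equivalent under changes of bases exactly when $\tG$ and $\tG'$ are. Classifying the minimal tensors of size $O(K^3)$ includes classifying all concise tensors of size $K\times K\times K$.
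\end{example}

\section{Conclusions}\label{sec:concl}

Every concise tensor of order 3 is a direct summand of a tensor of minimal border rank. For a block of size $K\times K\times K$, the other summand can be $K^3$ copies of one fixed tensor. Exact rank splitting thus imposes no constraint on the blocks of a limit, unless a further condition, such as a nonsingular slice, is assumed.

The tensor $\tP$ comes from a finite probabilistic argument and is far too large for numerical use. Finding the smallest tensor with its property is an open problem. We have also not treated tensors of order higher than 3.

\appendices

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

Call the case $S_1=S_2=S_3$ symmetric. Form $\Gamma_1$ by adjoining to $\Gamma_0$ a set $E_1\cup E_2\cup E_3$ of new basis vectors, with $|E_i|=|\Gamma_0|+1$. The three sets $E_i$ are taken equal in the symmetric case and disjoint otherwise.

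A \emph{pattern} is a triple $(J_1,J_2,J_3)$ of nonempty subsets of $\Gamma_1$ such that, for all $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{eq:pattern}
(J_j+J_k)\cap(S_i\cup E_i)=\emptyset,\qquad E_j+J_k=\Gamma_1\setminus J_i .
\end{equation}
In the symmetric case we also require $J_1=J_2=J_3$. Translating all three sets by the same vector gives another pattern.

\emph{Step 1: patterns from linear maps.} We use cosets of a parity-check code, as for Hamming codes. Let $h:\Gamma_1\to\Gamma_0$ be linear. Let $d_1,d_2,d_3\in\Gamma_0$ have sum zero and satisfy
\begin{equation}\label{eq:h}
d_i\notin h(S_i),\qquad h(E_i)=\Gamma_0\setminus\{d_i\}\qquad(i=1,2,3).
\end{equation}
In the symmetric case we take all $d_i=0$. The map $h$ is onto, since $|\Gamma_0|\ge4$. Put $(c_1,c_2,c_3)=(0,d_3,d_2)$, so that $c_j+c_k=d_i$, and let $J_i=h^{-1}(c_i)$. Then
\[
J_j+J_k=h^{-1}(d_i),\qquad E_j+J_k=h^{-1}\big(\Gamma_0\setminus\{d_j+c_k\}\big)=\Gamma_1\setminus J_i .
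\]
Hence $(J_1,J_2,J_3)$ is a pattern.

\emph{Step 2: for every $t\in\Gamma_1\setminus(S_i\cup E_i)$, some pattern has $t\in J_j+J_k$.} We may assume $i=1$. By Step 1, it suffices to arrange \eqref{eq:h} and $h(t)=d_1$. Write $t=t_0+\sum_{e\in T}e$, where $t_0\in\Gamma_0$ and $T$ is a set of new basis vectors. Even after two of its elements have been set aside, each $E_l$ is large enough to be mapped onto $\Gamma_0\setminus\{d_l\}$. We always define $h$ in this way on the new basis vectors that are not set aside below.

Suppose first that $T=\emptyset$, so that $t_0\notin S_1$. In the symmetric case, let $h$ restrict to an endomorphism of $\Gamma_0$ with kernel $\{0,t_0\}$. Otherwise, let $h$ be the identity on $\Gamma_0$, take $d_1=t_0$, choose $d_2\notin S_2\cup(t_0+S_3)$, and put $d_3=d_1+d_2$.

Suppose next that $T\ne\emptyset$. Let $h$ be the identity on $\Gamma_0$, and take $d_1=0$ and $d_2=d_3=d$. Here $d=0$ in the symmetric case, and $d\notin S_2\cup S_3\cup\{t_0\}$ otherwise.
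\begin{itemize}
\item If $T=\{e\}$, set $e$ aside and put $h(e)=t_0$. This value is allowed by \eqref{eq:h}. Indeed, if $e\in E_1$, then $t_0\ne0$ because $t\notin E_1$. If $e\notin E_1$, then $t_0\ne d$.
\item If $|T|\ge2$, set aside two elements $e,e'\in T$. The condition $h(t)=0$ prescribes $h(e)+h(e')$, and \eqref{eq:h} forbids one value for each of them. A choice exists because $|\Gamma_0|>2$.
\end{itemize}

\emph{Step 3: combining patterns.} Let $\Lambda=\F_2^\ell$, and call an element of $\Lambda$ odd or even according to its first coordinate. Put $\Gamma=\Gamma_1\times\Lambda$, and identify $\Gamma_1$ with $\Gamma_1\times\{0\}$. For each odd $\lambda$ choose a pattern $(J_1^\lambda,J_2^\lambda,J_3^\lambda)$, and set
\[
C_i=E_i\ \cup\bigcup_{\lambda\ \mathrm{odd}}J_i^\lambda\times\{\lambda\}.
\]

Property (a) holds for every choice. In a zero-sum triple from $\prod_i(S_i\cup C_i)$, either two $\Lambda$-coordinates are equal and odd and the third is zero, or all three are zero. The first possibility is excluded by \eqref{eq:pattern}. In the second, a new basis vector would have to occur twice, and the third element would be $0$. But $0$ lies in no $S_i\cup E_i$. So the triple lies in $S_1\times S_2\times S_3$.

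By (a), $C_j+C_k$ is disjoint from $S_i\cup C_i$. We must show that it contains every other element. If $\lambda$ is odd and $t\notin J_i^\lambda$, then $(t,\lambda)\in C_j+C_k$ by the second part of \eqref{eq:pattern}. For an element $(t,\mu)\notin S_i\cup E_i$ with $\mu$ even, it suffices to find an odd $\lambda$ with
\begin{equation}\label{eq:cover}
t\in J_j^\lambda+J_k^{\lambda+\mu}.
\end{equation}

Let $q$ be the number of patterns, which does not depend on $\ell$. Choose the patterns for the odd $\lambda$ independently and uniformly at random. If $\mu=0$, then by Step 2 each odd $\lambda$ satisfies \eqref{eq:cover} with probability at least $1/q$. If $\mu\ne0$, divide the odd elements into $|\Lambda|/4$ disjoint pairs $\{\lambda,\lambda+\mu\}$. Since patterns can be translated, each pair satisfies \eqref{eq:cover} with probability at least $1/q^2$, independently of the other pairs. The probability that (b) fails is therefore at most
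\[
3\,|\Gamma_1|\,|\Lambda|\,(1-q^{-2})^{|\Lambda|/4},
\]
which is less than 1 for large $\ell$. In the symmetric case, the three sets $C_i$ coincide. \qed

\section{Proof of Theorem~\ref{th:smallest}}\label{app:smallest}

Let $c$ be the size of $\tG_*\oplus\tH_*$. Choose concise tensors $\tG_l\to\tG$, each a sum of $r$ products of three linear forms. In the general setting, the $r$ linear forms of one mode parametrise a subspace $L_l\subseteq\F^n$ with $n=r$. Its dimension $K$ is the size of $\tG$ in that mode. In the symmetric setting, all the linear forms together parametrise one such subspace, with $n=3r$.

Take $r$ copies of $\tG_*\oplus\tH_*$, and detach one port from each main variable. Apply Lemma~\ref{lem:port} to the remaining ports with these subspaces. The main monomials become $\tG_l$. By (F2), we obtain a minimal tensor $\tG_l\oplus\tH_l$ of size $cr$. Here $\tH_l$ is the direct sum of a fixed concise tensor and the tensors $\tM_{L_l}$, one for each mode, or a single one in the symmetric setting.

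It suffices to show that, after changes of bases and passing to a subsequence, each $\tM_{L_l}$ converges to a concise tensor. The limit $\tG\oplus\tH$ is then concise of size $cr$ and has border rank at most $cr$.

If $K=n$, then $L_l=\F^n$ and there is nothing to prove. Let $K<n$. By perturbing the linear forms in advance, we may assume that $L_l$ is the row space of $[\bI_K\ \bB_l]$, where $\bB_l$ has no zero entry.

The barred vectors enter \eqref{eq:ML} only modulo $L$, $D$ or $L^\perp$. Hence, up to changes of bases, $\tM_L$ does not depend on the chosen complements. It is also unchanged when $L$ is replaced by $a*L$ for a vector $a$ without zero entries. To see this, multiply the $x$ and $w$ vectors entrywise by $a$, and divide the $v$ and $v'$ vectors by $a$. We may therefore rescale the rows and columns of $\bB_l$. Scale the rows so that the first column is all ones, and then scale every other column so that its largest entry has modulus 1. Along a subsequence, $\bB_l$ converges to a matrix $\bB_\infty$ whose first column is all ones and which has no zero column.

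Let $\bB=[b_{ij}]$ be any matrix with these two properties, and let $L$ be the row space of $[\bI_K\ \bB]$. A vector $a$ belongs to $D$ exactly when $a_ib_{ij}=b_{ij}a_{K+j}$ for all $i,j$. Thus $D=\operatorname{span}\{\mathbf 1\}$. The space $L^\perp$ is the row space of $[-\bB^T\ \bI_{n-K}]$, and fixed coordinate subspaces serve as complements of $L$, $D$ and $L^\perp$. With these choices, the coefficients of \eqref{eq:ML} are polynomials in $\bB$. Hence $\tM_{L_l}\to\tM_{L_\infty}$, where $L_\infty$ is the row space of $[\bI_K\ \bB_\infty]$. This limit is concise by Lemma~\ref{lem:port}. \qed

\section{Proof of Proposition~\ref{pr:copies}}\label{app:copies}

Put $R=K+sp$, and consider the polynomial map
\[
(\bM_1,\bM_2,\bM_3,\tG)\mapsto(\tG\oplus s\tP)\times_1\bM_1\times_2\bM_2\times_3\bM_3 ,
\]
where the $\bM_n$ are $R\times R$ matrices. Concise tensors $\tG$ are dense, so the image consists of tensors of border rank at most $R$. These form a set of dimension at most $3R^2$, which bounds the rank of the differential at every point.

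Take the differential at $\bM_n=\bI$ and a concise $\tG$, and partition each mode into the $s+1$ blocks. For $a\ne b$, the $(a,b)$ block of $\bM_1$ changes only the block $(a,b,b)$ of the tensor. It does so injectively, because the $b$-th summand is concise. Likewise, $\bM_2$ and $\bM_3$ change the blocks $(b,a,b)$ and $(b,b,a)$, and $\tG$ changes the first diagonal block. All these positions are different. Hence
\[
3(R^2-K^2-sp^2)+K^3\le3R^2,
\]
which is the claim. \qed

\section{Proof of Proposition~\ref{pr:valid}}\label{app:valid}

Let $\tY_l\to\tY$ be concise tensors of rank $R$, with nonsingular factor matrices $\bA_{l,n}$. The centroid of $\tY_l$ contains the $R$-dimensional space of triples $(\bA_{l,n}\diag(d)\bA_{l,n}^{-1})_{n=1,2,3}$, with $d\in\F^R$. Along a subsequence, these spaces converge to an $R$-dimensional subspace of the centroid of $\tY$. By assumption, this subspace is the whole centroid.

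The coordinate projectors $(\Pi_1,\Pi_2,\Pi_3)$ onto the block $\tG$ belong to the centroid. So there are vectors $d_l$ with $\bA_{l,n}\diag(d_l)\bA_{l,n}^{-1}\to\Pi_n$ for each $n$. By continuity of eigenvalues, the entries of $d_l$ cluster at 0 and 1. The number $K$ of entries near 1 equals the rank of each $\Pi_n$. The spectral projector for these eigenvalues in mode 1 tends to $\Pi_1$. Applied to $\tY_l$, it selects $K$ rank-1 terms. Their sum tends to $\tG\oplus0$, and the sum of the other $R-K$ terms tends to $0\oplus\tH$. Both blocks are therefore minimal.

Finally, suppose that $\mathbf S=\tY\times_3z^T$ is a nonsingular matrix. An element of the centroid satisfies $\bM_1\mathbf S=\tY\times_3(z^T\bM_3)$. If $z^T\bM_3=0$, then $\bM_1=0$, and conciseness gives $\bM_2=\bM_3=0$. The centroid thus has dimension at most $R$, and the first paragraph shows that it has dimension at least $R$. \qed

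\begin{thebibliography}{99}

\bibitem{SC} A. Stegeman and P. Comon, ``Subtracting a best rank-1 approximation may increase tensor rank,'' \emph{Linear Algebra Appl.}, vol. 433, 2010.

\bibitem{PTC} A.-H. Phan, P. Tichavsk\'y, and A. Cichocki, ``Tensor deflation for CANDECOMP/PARAFAC. Part 3: Rank splitting,'' arXiv preprint, June 2015.

\bibitem{dSL} V. de Silva and L.-H. Lim, ``Tensor rank and the ill-posedness of the best low-rank approximation problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 30, 2008.

\bibitem{JLP} J. Jelisiejew, J. M. Landsberg, and A. Pal, ``Concise tensors of minimal border rank,'' arXiv:2205.05713, 2022.

\bibitem{JJ} J. Jagie{\l}{\l}a and J. Jelisiejew, ``Classification and degenerations of small minimal border rank tensors via modules,'' arXiv:2409.06025, 2024.

\bibitem{Sch} A. Sch\"onhage, ``Partial and total matrix multiplication,'' \emph{SIAM J. Comput.}, vol. 10, 1981.

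\bibitem{CGMZ} M. Christandl, F. Gesmundo, M. Micha{\l}ek, and J. Zuiddam, ``Border rank nonadditivity for higher order tensors,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 42, pp. 503--527, 2021.

\bibitem{BPR} J. Buczy\'nski, E. Postinghel, and F. Rupniewski, ``On Strassen's rank additivity for small three-way tensors,'' arXiv:1902.06582, 2019.

\bibitem{Li} J. Li, ``Rank and border rank additivity of complex tensors with a Hankel summand,'' arXiv:2610.24982, 2026.

\bibitem{CW} D. Coppersmith and S. Winograd, ``On the asymptotic complexity of matrix multiplication,'' \emph{SIAM J. Comput.}, vol. 11, 1982.

\bibitem{AL} J. Alman and B. Li, ``Asymptotic rank speedup theorems, revisited,'' arXiv:2605.21738, 2026.

\bibitem{Str} V. Strassen, ``Relative bilinear complexity and matrix multiplication,'' \emph{J. Reine Angew. Math.}, vol. 375/376, 1987.

\bibitem{BB} W. Buczy\'nska and J. Buczy\'nski, ``On differences between the border rank and the smoothable rank of a polynomial,'' \emph{Glasgow Math. J.}, vol. 57, 2015.

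\end{thebibliography}

\end{document}
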